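\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\I}{\mathrm{i}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}

\title{Diagonal Riccati Stability, Inscribed Polygons\\ and the Limits of Explicit Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the secant criterion to a necessary and sufficient condition for diagonal Riccati stability of a loop of $n\geq 2$ scalar stages whose links have instantaneous and delayed parts. Under negative feedback, and when no delayed link dominates, the stability threshold is determined by a polygon inscribed in a circle. If $k\geq 1$ links are delayed, this threshold is an algebraic function of degree exactly $(n-1)2^{k-1}$ or $(n-1)2^{k-2}$, according as $n-k$ is odd or even, and its Galois group is the full symmetric group. It can therefore be written in radicals only for $n\leq 3$ and for five further pairs $(n,k)$. It also follows that any description of the diagonally Riccati stable $n\times n$ pairs by finitely many polynomial inequalities in their entries has degree at least $n(n-1)2^{n-2}$. Outside the cyclic class, we give a $2\times 2$ example whose threshold cannot be written in radicals.
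\end{abstract}

\section{Background and Introduction}
A pair $(A,B)$ of matrices in $\mathbb{R}^{n\times n}$ is \emph{diagonally Riccati stable} if
\begin{equation}\label{eq:Ricc}
A^TP+PA+Q+PBQ^{-1}B^TP\prec 0
\end{equation}
holds for some diagonal $P\succ 0$, $Q\succ 0$. This is the diagonal version, studied in \cite{AM,AMV}, of a notion due to Verriest \cite{Ver}. A solution of \eqref{eq:Ricc} provides a Lyapunov-Krasovskii functional for $\dot x(t)=Ax(t)+Bx(t-\tau)$, whatever the delay $\tau\geq 0$.

The symbols $\succ$, $\prec$ and $\succeq$ refer to definiteness of symmetric matrices, and $\circ$ is the entrywise product. A \emph{P-matrix} is a square matrix whose principal minors are all positive. We put $\sign(0)=1$ and write $\I$ for the imaginary unit.

Building on Kraaijevanger's work on the undelayed case \cite{Kra}, Aleksandrov, Mason and Vorob'eva obtained the following test \cite[Theorem 2.3]{AMV}.

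\begin{theorem}\label{thm:AMV}
The pair $(A,B)$ is diagonally Riccati stable if and only if $-(A\circ S_{11}+B\circ S_{12})$ is a P-matrix whenever the $2n\times 2n$ matrix
$$S=\begin{pmatrix}S_{11}&S_{12}\\ S_{12}^T&S_{22}\end{pmatrix}\succeq 0$$
has all its diagonal entries equal to one.
\end{theorem}

For two classes of $3\times 3$ pairs they eliminated $S$, and arrived at a few inequalities of degree at most three in the entries. They ended by proposing that the results of Arcak and Sontag \cite{AS} and Wimmer \cite{Wim} on cyclic matrices be extended to systems with delay. We carry out such an extension for real matrices, and use it to find out how far explicit criteria of this kind can go.

Let $n\geq 2$. We call $(A,B)$ a \emph{cyclic pair} if
\begin{equation}\label{eq:cyc}
A=\begin{pmatrix}
a_1&&&c_n\\ c_1&a_2&&\\ &\ddots&\ddots&\\ &&c_{n-1}&a_n
\end{pmatrix},\qquad
B=\begin{pmatrix}
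0&&&b_n\\ b_1&0&&\\ &\ddots&\ddots&\\ &&b_{n-1}&0
\end{pmatrix}.
\end{equation}
Indices are taken modulo $n$. The link from stage $i$ to stage $i+1$ has instantaneous gain $c_i$ and delayed gain $b_i$, and we call it \emph{delayed} if $b_i\neq 0$. If $B=0$, all $a_i<0$ and $c_1\cdots c_n<0$, then \cite{AS} shows that diagonal stability is equivalent to the \emph{secant criterion}
\begin{equation}\label{eq:sec}
|a_1\cdots a_n|>|c_1\cdots c_n|\cos^n(\pi/n).
\end{equation}

In Section \ref{sec:poly} we find the exact replacement for the right hand side of \eqref{eq:sec} for every cyclic pair. The angle $\pi/n$ belongs to a regular polygon with $n$ unit sides. Under negative feedback each delayed link adds a side of length $|b_i/c_i|$. As long as the polygon can still be closed, the threshold is read off by inscribing it in a circle.

In Section \ref{sec:deg} we determine the algebraic complexity of this threshold. With $k$ delayed links, $1\leq k\leq n$, its degree over the rational functions of the side lengths is
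\begin{equation}\label{eq:delta}
\delta(n,k)=\begin{cases}(n-1)2^{k-1}&\text{if } n-k \text{ is odd},\\ (n-1)2^{k-2}&\text{if } n-k \text{ is even},\end{cases}
\end{equation}
and its Galois group is the symmetric group on $\delta(n,k)$ letters. This gives the complete list of cases that admit a formula in radicals. It also gives an exponential lower bound on the degree of the inequalities left by any elimination of $S$ from Theorem \ref{thm:AMV}. Section \ref{sec:ex} contains two examples with small integer entries.

Other generalisations of \eqref{eq:sec} include those of Pates \cite{Pat}, where the components of the loop are confined to scaled copies of one disc or half-plane, and of Chen et al.\ \cite{Chen}, which is based on phase. The use of algebraic degree and Galois groups to measure the difficulty of an optimisation problem goes back to Bajaj \cite{Baj}. Nie, Ranestad and Sturmfels \cite{NRS} studied the degree of semidefinite programs with generic data, which does not cover the sparse structure \eqref{eq:cyc}. For the area, circumradius and constructibility of inscribed polygons, related questions are treated in \cite{Rob,Var,CK}. Our degree count and Galois computation do not use those results.

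\section{A Secant Criterion for Cyclic Pairs}\label{sec:poly}
We need the classical fact that a convex polygon inscribed in a circle is determined by its sides; see \cite[Theorem 1]{KSS}.

\begin{lemma}\label{lem:poly}
Let $N\geq 3$ and $l_1,\ldots,l_N>0$. There exist $R>0$ and $\omega_1,\ldots,\omega_N>0$ with $\sum\omega_j=\pi$ and $l_j=2R\sin\omega_j$ if and only if each $l_j$ is less than the sum of the others. In that case $R$ and the $\omega_j$ are unique.
\end{lemma}

Given $\beta_1,\ldots,\beta_n\geq 0$, apply this to $n$ sides of length one together with the non-zero $\beta_i$. We find that the system
\begin{equation}\label{eq:poly}
\phi>0,\qquad \psi_i\geq 0,\qquad \sin\psi_i=\beta_i\sin\phi,\qquad n\phi+\psi_1+\cdots+\psi_n=\pi
\end{equation}
has a solution if and only if
\begin{equation}\label{eq:ineq}
\beta_j<n+\sum_{i\neq j}\beta_i\qquad\text{for all } j,
\end{equation}
and that the solution is unique. This remains true for $n=2$, $\beta_1=\beta_2=0$, where $\phi=\pi/2$.

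For this solution put $\theta_i=\phi+\psi_i$ and $\ell_i=\sin\theta_i/\sin\phi$. If the sides are arranged in the order $1,\beta_1,1,\beta_2,\ldots,1,\beta_n$, then $\ell_i$ is the length of the chord spanning the $i$-th pair of sides. The addition formulae give
\begin{equation}\label{eq:ident}
\ell_i=\cos\psi_i+\beta_i\cos\phi,\qquad
\beta_i+\cos\theta_i=\ell_i\cos\phi,\qquad
1+\beta_ie^{\I\theta_i}=\ell_ie^{\I\psi_i}.
\end{equation}

\begin{theorem}\label{thm:sec}
The pair \eqref{eq:cyc} is diagonally Riccati stable if and only if all $a_i<0$ and $|a_1\cdots a_n|>\Gamma$. Here $\Gamma$ is given as follows, with $\beta_i=|b_i/c_i|$ in (ii) and (iii).
\begin{itemize}
\item[(i)] If $c_1\cdots c_n\geq 0$, then $\Gamma=\prod_i(|b_i|+|c_i|)$.
\item[(ii)] If $c_1\cdots c_n<0$ and \eqref{eq:ineq} fails for the index $j$, then $\Gamma=(|b_j|-|c_j|)\prod_{i\neq j}(|b_i|+|c_i|)$.
\item[(iii)] If $c_1\cdots c_n<0$ and \eqref{eq:ineq} holds, then
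$$\Gamma=|c_1\cdots c_n|\,\ell_1\cdots\ell_n\cos^n\phi.$$
\end{itemize}
\end{theorem}
\textbf{Proof:} Write $S$ in Theorem \ref{thm:AMV} as the Gram matrix of unit vectors $u_1,\ldots,u_n,v_1,\ldots,v_n$. Then $T=A\circ S_{11}+B\circ S_{12}$ is obtained from $A$ by replacing $c_i$ with
$$g_i=c_i\,u_{i+1}\cdot u_i+b_i\,u_{i+1}\cdot v_i .$$
The proper principal minors of $-T$ are products of the numbers $-a_i$, and $\det(-T)=\prod(-a_i)-\prod g_i$. So it suffices to show that $\Gamma$ equals the maximum $M$ of $\prod g_i$ over all unit vectors.

In case (i) we have $|g_i|\leq |b_i|+|c_i|$. We can choose $u_i\in\{1,-1\}$ with $c_iu_iu_{i+1}=|c_i|$ for all $i$. Taking $v_i=\sign(b_i)u_{i+1}$ then gives $M=\Gamma$.

Now let $c_1\cdots c_n<0$. If $n=2$ and $B=0$, then $g_1g_2=c_1c_2(u_1\cdot u_2)^2$ and $M=0=\Gamma$, so we exclude this case. On the hyperplane $\Pi=\{\eta\in\mathbb{R}^n:\sum\eta_i=\pi\}$ define
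$$G(\eta)=\prod_{i=1}^n(\beta_i+\cos\eta_i).$$
Given $\eta\in\Pi$, take unit vectors in the complex plane with $u_{i+1}=\sign(c_i)e^{\I\eta_i}u_i$ and $v_i=\sign(b_i)u_{i+1}$. This is consistent around the loop and gives $g_i=|c_i|(\beta_i+\cos\eta_i)$. Hence
\begin{equation}\label{eq:low}
M\geq |c_1\cdots c_n|\,G(\eta)\qquad\text{for all }\eta\in\Pi.
\end{equation}
Taking $\eta$ at or near $(\pi/n,\ldots,\pi/n)$ shows that $M>0$.

Consider vectors attaining $M$. Changing the signs of both $u_i$ and $v_i$ changes the signs of $g_{i-1}$ and $g_i$, so we may assume that every $g_i$ is positive. Let $\eta_i\in[0,\pi]$ be the angle between $u_{i+1}$ and $\sign(c_i)u_i$. Then
\begin{equation}\label{eq:up}
0<g_i\leq |c_i|(\beta_i+\cos\eta_i).
\end{equation}
The points $\sign(c_1\cdots c_{i-1})u_i$, $1\leq i\leq n+1$, lead from $u_1$ to $-u_1$ in steps of spherical length $\eta_i$. Thus $\sum\eta_i\geq\pi$. Scale the $\eta_i$ down until their sum is $\pi$, which preserves \eqref{eq:up}.

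By \eqref{eq:low} and \eqref{eq:up}, we now have $M=|c_1\cdots c_n|G(\eta)$, and $\eta$ maximises $G$ on all of $\Pi$. Therefore the number
$$\lambda=\frac{\sin\eta_i}{\beta_i+\cos\eta_i}\geq 0$$
does not depend on $i$.

Suppose that $\lambda>0$. Put $\phi=\arctan\lambda$ and $\psi_i=\eta_i-\phi\in(-\pi/2,\pi)$. Then $\sin\psi_i=\beta_i\sin\phi\geq 0$, so $\psi_i\geq 0$ and we have the solution of \eqref{eq:poly}. Hence we are in case (iii), $\eta=\theta$, and $M=\Gamma$ by \eqref{eq:ident}.

Suppose that $\lambda=0$. Then one coordinate $\eta_j$ equals $\pi$, the others vanish, and $\beta_j>1$. Put $\sigma=\sum_{i\neq j}(1+\beta_i)$. Along the line $\eta_j=\pi-s\sigma$, $\eta_i=s(1+\beta_i)$ for $i\neq j$, the second derivative of $\log G$ at $s=0$ is $\sigma^2/(\beta_j-1)-\sigma$. This cannot be positive, so $\beta_j\geq 1+\sigma$. Hence we are in case (ii), and again $M=\Gamma$. \hfill$\Box$

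\medskip
For $B=0$ we have $\phi=\pi/n$ and $\ell_i=1$, and we recover \eqref{eq:sec}. In case (iii), $\Gamma/|c_1\cdots c_n|$ equals $(\beta_1+\beta_2)^2/4$ when $n=2$. It equals $(1+\beta_1)^2/8$ when $n=3$ and only the first link is delayed.

The polygon also supplies a solution of the Riccati inequality.

\begin{proposition}\label{prop:PQ}
In case (iii), suppose that all $a_i<0$ and $|a_1\cdots a_n|>\Gamma$. Choose $r_i>0$ with $|a_{i+1}|r_{i+1}>|c_i|(\beta_i+\cos\theta_i)r_i$ for all $i$. For small $\epsilon>0$, \eqref{eq:Ricc} is solved by the diagonal matrices with entries
$$p_{i+1}=\frac{1}{|c_i|r_ir_{i+1}\sin\theta_i},\qquad q_i=\epsilon+\frac{\beta_i}{r_i^2\sin\theta_i}.$$
\end{proposition}
\textbf{Proof:} The $r_i$ exist because $\prod|c_i|(\beta_i+\cos\theta_i)=\Gamma$. Evaluate the quadratic form in \eqref{eq:Ricc} at $x_i=r_iy_i$, with $y\neq 0$. By \eqref{eq:ident}, $(\beta_i+\cos\theta_i)/\sin\theta_i=\cot\phi$. So for $\epsilon$ small, independently of $y$, the value is less than
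$$\sum_i\left(-2y_{i+1}^2\cot\phi+\frac{2\,\sign(c_i)y_iy_{i+1}+\beta_i(y_i^2+y_{i+1}^2)}{\sin\theta_i}\right)=-J,$$
where
$$J=\sum_i\frac{(y_i^2+y_{i+1}^2)\cos\theta_i-2\,\sign(c_i)y_iy_{i+1}}{\sin\theta_i}.$$
Divide $[0,\pi]$ into intervals of lengths $\theta_1,\ldots,\theta_n$. Let $w$ solve $w''+w=0$ on each interval and take the value $\sign(c_1\cdots c_{i-1})y_i$ at the $i$-th node, $1\leq i\leq n+1$. Integration by parts gives $J=\int_0^\pi(w'^2-w^2)$. Since $w(\pi)=-w(0)$, Wirtinger's inequality shows that $J\geq 0$. \hfill$\Box$

\medskip
We next show that in case (iii) the threshold has a meaning that does not involve any Lyapunov functional. Consider the following form of D-stability, in which each link has its own delay:
\begin{equation}\label{eq:Dsys}
\dot x_{i+1}(t)=d_{i+1}\big(a_{i+1}x_{i+1}(t)+c_ix_i(t)+b_ix_i(t-\tau_i)\big),\qquad 1\leq i\leq n.
\end{equation}

\begin{proposition}\label{prop:D}
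In case (iii), suppose that all $a_i<0$. Then \eqref{eq:Dsys} is asymptotically stable for all $d_i>0$ and $\tau_i\geq 0$ if and only if $|a_1\cdots a_n|>\Gamma$.
\end{proposition}
\textbf{Proof:} If $P$, $Q$ solve \eqref{eq:Ricc}, then $\sum_i\big(p_id_i^{-1}x_i(t)^2+q_i\int_{t-\tau_i}^tx_i^2\big)$ is a Lyapunov-Krasovskii functional for \eqref{eq:Dsys}. This proves sufficiency.

Suppose that $|a_1\cdots a_n|\leq\Gamma$. Then $\Gamma>0$, so $n\geq 3$ or $B\neq 0$. For $0<s\leq 1$ write $1+\beta_ie^{\I s\theta_i}=\ell_i(s)e^{\I\psi_i(s)}$ in polar form. As $\beta_i+\cos s\theta_i>0$, the argument $\psi_i(s)$ is non-decreasing, from $0$ to $\psi_i$.

Let $Z$ be the set of $(s,\phi_1,\ldots,\phi_n)$ with $0<s\leq 1$, $0<\phi_i<\pi/2$ and $\sum(\phi_i+\psi_i(s))=\pi$. Its section at each $s$ is convex and contains the point with all $\phi_i$ equal, so $Z$ is connected. On $Z$ the function $\prod|c_i|\ell_i(s)\cos\phi_i$ takes the value $\Gamma$. It also takes arbitrarily small values, as we see by fixing a small $s$ and letting $\phi_1\to\pi/2$. So it equals $|a_1\cdots a_n|$ at some point of $Z$.

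At that point put $d_i=\cot\phi_i/|a_i|$. Put $\tau_i=s\theta_i$ if $b_ic_i\geq 0$, and $\tau_i=s\theta_i+\pi$ otherwise. Then $z=\I$ solves the characteristic equation $\prod(z/d_i-a_i)=\prod(c_i+b_ie^{-z\tau_i})$, so \eqref{eq:Dsys} has a non-zero periodic solution. \hfill$\Box$

\section{The Algebraic Degree of the Threshold}\label{sec:deg}
Fix $n\geq 2$ and $1\leq k\leq n$, and consider case (iii) with exactly $k$ delayed links. Since $\Gamma$ is symmetric in the links, we may take $\beta_{k+1}=\cdots=\beta_n=0$. Let $\Omega$ be the open convex set of $\beta\in(0,\infty)^k$ that satisfy \eqref{eq:ineq}, and put
$$\gamma(\beta)=\Gamma/|c_1\cdots c_n|=\ell_1\cdots\ell_k\cos^n\phi,\qquad K=\mathbb{C}(\beta_1,\ldots,\beta_k).$$
We admit all complex constants, so that a number such as $\cos(\pi/n)$ in \eqref{eq:sec} counts as explicit. The following is our main result.

\begin{theorem}\label{thm:deg}
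The function $\gamma$ on $\Omega$ is algebraic over $K$, of degree $\delta(n,k)$ given by \eqref{eq:delta}. The Galois group of its minimal polynomial is the full symmetric group.
\end{theorem}

We shall identify $K(\gamma)$ with the function field of a curve, on which $\beta_k$ is a function whose finite critical values are simple. The passage from there to the symmetric group is Hilbert's argument for Morse functions; see \cite[Section 4.4]{Ser}. We need three lemmas.

\begin{lemma}\label{lem:an}
The functions $\phi,\psi_1,\ldots,\psi_k,\gamma$ are real analytic on $\Omega$, and
\begin{equation}\label{eq:env}
\frac{\partial\gamma}{\partial\beta_j}=\frac{\gamma}{\beta_j+\cos\theta_j},\qquad 1\leq j\leq k.
\end{equation}
\end{lemma}
\textbf{Proof:} By uniqueness and the implicit function theorem, analyticity follows if the linearised system
$$\cos\psi_j\,d\psi_j=\beta_j\cos\phi\,d\phi,\qquad n\,d\phi+\sum d\psi_j=0$$
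has only the zero solution. We have $\phi<\pi/2$, and at most one $\psi_j$ is not acute. If one of them equals $\pi/2$, then $d\phi=0$ and the claim follows.

Otherwise $d\psi_j=\tan\psi_j\cot\phi\,d\phi$, and we need $n\tan\phi+\sum\tan\psi_j\neq 0$. This sum is positive if all the angles are acute. If $\psi_l$ is obtuse it is negative, since $-\tan\psi_l=\tan(n\phi+\sum_{j\neq l}\psi_j)$ and the tangent is strictly superadditive on $(0,\pi/2)$.

Finally, \eqref{eq:env} holds because $\gamma=G(\theta)$ and $\theta$ is a critical point of $G$ on $\Pi$. \hfill$\Box$

\medskip
We now define the curve. Put $m=k-1$, $n_0=n$ and $n_1=\cdots=n_m=1$. Let $\beta_0,\ldots,\beta_m$ be non-zero elements, with distinct squares, of a field $F\supseteq\mathbb{C}$. Let $Y$ be the smooth projective curve with function field $F(t,z_0,\ldots,z_m)$, where
$$z_j^2=1-\beta_j^2t,\qquad 0\leq j\leq m.$$
No non-empty product of the polynomials $1-\beta_j^2t$ is a square over the algebraic closure $\bar F$. So $Y$ is irreducible over $\bar F$ and covers the $t$-line $2^{m+1}$ times.

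Let $\rho^2=t$ and $w_j=z_j+\I\beta_j\rho$, so that $w_j^{-1}=z_j-\I\beta_j\rho$. Expanding in powers of $\rho$, define integer polynomials $f$ and $h$ in $t$, the $z_j$ and the $\beta_j$ by
$$W:=\prod_{j=0}^mw_j^{n_j}=h+\I\rho f.$$
Then $W^{-1}=h-\I\rho f$, and so
\begin{equation}\label{eq:fh}
f=\frac{W-W^{-1}}{2\I\rho},\qquad h^2+tf^2=1.
\end{equation}
The involution $\iota:(t,z)\mapsto(t,-z)$ of $Y$ satisfies
\begin{equation}\label{eq:iota}
f(\iota p)=(-1)^{n-k}f(p),\qquad h(\iota p)=-(-1)^{n-k}h(p).
\end{equation}
Let $X=Y$ if $n-k$ is odd, and $X=Y/\iota$ if $n-k$ is even. In both cases $f$ is a function on $X$.

\begin{lemma}\label{lem:field}
Take $F=\mathbb{C}(\beta_1,\ldots,\beta_m)$ and $\beta_0=1$. Then the extension $K(\gamma)/K$ is isomorphic to $F(X)/F(f)$.
\end{lemma}
\textbf{Proof:} We work in the field of quotients of complex-valued real analytic functions on $\Omega$. Substitute $\rho=\sin\phi$, $z_0=\cos\phi$ and $z_j=\cos\psi_j$ for $1\leq j\leq k$. By \eqref{eq:poly}, $W=e^{\I(\pi-\psi_k)}$, which says that
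$$f=\beta_k,\qquad h=-z_k.$$
As $\beta_k$ is transcendental over $F$, so is $t$. The substitution therefore embeds $F(Y)$ in our field and identifies $F(f)$ with $K$. By \eqref{eq:ident},
\begin{equation}\label{eq:gam}
\gamma=z_0^{\,n-k}\prod_{j=1}^k(z_0z_j+\beta_jz_0^2).
\end{equation}
Together with \eqref{eq:iota}, this shows that $\gamma\in F(X)$. In particular $\gamma$ is algebraic over $K$.

Differentiating the minimal polynomial of $\gamma$ shows that its partial derivatives lie in $K(\gamma)$. By \eqref{eq:env}, $K(\gamma)$ contains $\beta_j+\cos\theta_j=z_0z_j+\beta_jz_0^2$ for $1\leq j\leq k$. It therefore contains
$$\tan^2\phi=\frac{1-\cos^2\theta_1}{(\beta_1+\cos\theta_1)^2},$$
and hence $z_0^2$ and every $z_0z_j$. If $n-k$ is even, these functions generate $F(X)$ over $F$. If $n-k$ is odd, \eqref{eq:gam} shows that $z_0\in K(\gamma)$ as well, and so $K(\gamma)=F(Y)$. \hfill$\Box$

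\begin{lemma}\label{lem:morse}
Take $F=\mathbb{C}$, and let $\beta_0,\ldots,\beta_m$ be algebraically independent over $\mathbb{Q}$. Then $f:X\to\mathbb{P}^1$ has degree $\delta(n,k)$. Over each finite value there is at most one critical point, and its ramification index is two.
\end{lemma}
\textbf{Proof:} We go through the points of $Y$ in four steps. Note that if $f$ is unramified at a point of $Y$, then it is unramified at the image of that point in $X$.

\emph{Step 1: points with $t=\infty$.} There are $2^m$ of these, and $1/\rho$ is a local coordinate at each. Choose the sign of $\rho$ so that $z_j\sim\varepsilon_j\I\beta_j\rho$ with $\varepsilon_0=1$. Each choice of signs $\varepsilon_1,\ldots,\varepsilon_m$ occurs once, and
\begin{equation}\label{eq:inf}
w_j^{\varepsilon_j}=2\varepsilon_j\I\beta_j\rho\left(1-\frac{1}{4\beta_j^2t}+O(t^{-2})\right).
\end{equation}
Thus $W$ has a pole of order $N=n+\varepsilon_1+\cdots+\varepsilon_m\geq 1$, and $f$ has a pole of order $N-1$. There are no other poles. Summing over the signs, $f$ has degree $(n-1)2^m$ on $Y$, and hence degree $\delta(n,k)$ on $X$.

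The value of $f$ is finite only if $N=1$, that is, if $k=n$ and $\varepsilon_1=\cdots=\varepsilon_m=-1$. In that case $X=Y/\iota$. The point is fixed by $\iota$, so $1/t$ is a local coordinate on $X$. With $C=(-1)^m\beta_0^n/(\beta_1\cdots\beta_m)$, formulae \eqref{eq:fh} and \eqref{eq:inf} give
$$f=C+\frac{C}{4t}\Big(C^{-2}-n\beta_0^{-2}+\sum_{j=1}^m\beta_j^{-2}\Big)+O(t^{-2}).$$
The bracket is non-zero by algebraic independence, so the point is not critical on $X$.

\emph{Step 2: points with $t=0$.} Here $z_j=\varepsilon_j=\pm1$, and $t$ is a local coordinate. With $L=\sum n_j\varepsilon_j\beta_j$,
$$\pm f=\frac1\rho\sin\Big(\sum n_j\varepsilon_j\arcsin\beta_j\rho\Big)=L+\frac t6\Big(\sum n_j\varepsilon_j\beta_j^3-L^3\Big)+O(t^2).$$
In the last bracket $\beta_0^3$ has coefficient $\pm(n-n^3)\neq 0$, so the point is not critical.

\emph{Step 3: points with $z_j=0$.} Here $z_j$ is a local coordinate, while $\rho$ and the $w_l$ with $l\neq j$ are locally functions of $z_j^2$. At the point we therefore have
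$$\frac{df}{dz_j}=\frac{n_j(W+W^{-1})}{2\I\rho w_j},\qquad w_j=\pm\I,\qquad w_l-w_l^{-1}=\pm2\I\beta_l/\beta_j .$$
If $m\geq 1$, the numbers $w_l$ with $l\neq j$ are algebraically independent. So $W$ is transcendental and the derivative is non-zero.

If $m=0$, then $f=\beta_0U_{n-1}(z_0)$, where $U_{n-1}$ is the Chebyshev polynomial of the second kind. For even $n$ its coefficient of $z_0$ is non-zero. For odd $n$ its coefficient of $z_0^2$ is non-zero, and $z_0^2$ is a coordinate on $X$. In no case is the point critical on $X$.

\emph{Step 4: all other points.} Here $t$ is a local coordinate on both $Y$ and $X$. Regard the $z_j$ locally as functions of $t$ and the parameters, and denote partial derivatives by subscripts. Differentiating \eqref{eq:fh} gives
\begin{equation}\label{eq:part}
f_{\beta_j}=\frac{n_jh}{z_j},\qquad 2tf_t=h\sum_{j=0}^m\frac{n_j\beta_j}{z_j}-f,
\end{equation}
and in particular
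\begin{equation}\label{eq:key}
(f_{\beta_0})^2=n^2\,\frac{1-tf^2}{1-t\beta_0^2}.
\end{equation}

Let $p\in Y$ be a critical point of this kind, and put $\nu=f(p)$. We have $h(p)\neq 0$, since otherwise \eqref{eq:part} would give $\nu=0$, contradicting \eqref{eq:fh}.

The coordinates of $p$ are algebraic over $\mathbb{Q}(\beta_0,\ldots,\beta_m)$, and the derivations $\partial_j=\partial/\partial\beta_j$ extend uniquely to the algebraic closure of this field. Since $f_t(p)=0$, the chain rule gives
\begin{equation}\label{eq:dnu}
\partial_j\nu=f_{\beta_j}(p)=n_jh(p)/z_j(p).
\end{equation}
It follows that $\nu^2\neq\beta_0^2$. Indeed, $\nu=\pm\beta_0$ would give $\partial_0\nu=\pm1$, and \eqref{eq:key} would read $1=n^2$.

Suppose that $f_{tt}(p)=0$. Applying $\partial_0$ to the equation $f_t(p)=0$ then gives $f_{\beta_0t}(p)=0$. But the $t$-derivative of the right hand side of \eqref{eq:key} at $p$ is $n^2(\beta_0^2-\nu^2)/z_0^4\neq 0$, a contradiction. So the ramification index is two.

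Finally, let $p'$ be a critical point of this kind with the same value $\nu$. By \eqref{eq:dnu}, each ratio $h/z_j$ has the same value at $p$ and $p'$. Hence so does $(1-t\nu^2)/(1-t\beta_0^2)$. This is an injective function of $t$, because $\nu^2\neq\beta_0^2$. Thus $t(p')=t(p)$, and $h(p')=\pm h(p)$ by \eqref{eq:fh}. The plus sign gives $p'=p$. The minus sign gives $p'=\iota p$, and then \eqref{eq:iota} forces $n-k$ to be even. Either way, $p$ and $p'$ have the same image in $X$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:deg}:} By Lemma \ref{lem:field}, we must study $F(X)/F(f)$ for $F=\mathbb{C}(\beta_1,\ldots,\beta_m)$ and $\beta_0=1$. Passing from $F$ to $\bar F$ preserves the degree and replaces the Galois group by a subgroup.

The curve $X$ and the function $f$ are defined over $\mathbb{Q}(\beta_1,\ldots,\beta_m)$. The degree and the group are the same over every algebraically closed extension of that field. So we may compute them over $\mathbb{C}$, taking the $\beta_j$ to be algebraically independent numbers. Multiplying $(1,\beta_1,\ldots,\beta_m)$ by a further independent number only rescales $t$ and $f$, and puts us in the setting of Lemma \ref{lem:morse}.

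The degree is therefore $\delta(n,k)$. The group is the monodromy group of $f$. It is transitive because $X$ is connected. It is generated by loops around the finite critical values, and by Lemma \ref{lem:morse} these act as transpositions. A transitive group generated by transpositions is the full symmetric group. \hfill$\Box$

\subsection{Lower Bounds for Explicit Criteria}
We say that $\gamma$ is \emph{expressible by radicals} if, on some non-empty open subset of $\Omega$, it is obtained from the $\beta_j$ and complex constants by finitely many field operations and extractions of roots. As the definition is local, it also covers formulae that use absolute values, maxima or finitely many cases. By Galois theory, this happens exactly when the group in Theorem \ref{thm:deg} is solvable, that is, when $\delta(n,k)\leq 4$. Inspecting \eqref{eq:delta} gives the following.

\begin{corollary}\label{cor:rad}
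Let $n\geq 2$ and $1\leq k\leq n$. The threshold $\gamma$ is expressible by radicals if and only if $n\leq 3$ or
$$(n,k)\in\{(4,1),\,(4,2),\,(5,1),\,(7,1),\,(9,1)\}.$$
It is a rational function if and only if $n=2$ or $(n,k)=(3,1)$.
\end{corollary}

A criterion need not solve for the threshold; those of Routh-Hurwitz type only examine signs of polynomials. By a \emph{polynomial test} we mean a finite Boolean combination of conditions $p>0$ and $p=0$, where each $p$ is a real polynomial in the entries of $A$ and $B$. Such a test for diagonal Riccati stability exists by the Tarski-Seidenberg theorem.

\begin{theorem}\label{thm:test}
Let $n\geq 2$ and $1\leq k\leq n$. Suppose that a polynomial test decides diagonal Riccati stability for all cyclic pairs with $b_{k+1}=\cdots=b_n=0$. Then one of its polynomials contains a monomial divisible by $(a_1\cdots a_n)^{\delta(n,k)}$. In particular, a test valid for all cyclic pairs, or for all pairs in $\mathbb{R}^{n\times n}$, has degree at least
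$$n(n-1)2^{n-2}.$$
\end{theorem}
\textbf{Proof:} Substitute $c=(1,\ldots,1,-1)$ and $b_j=\beta_j$, and disregard the polynomials that become identically zero. Consider the connected analytic hypersurface
$$\mathcal{H}=\{(a,\beta): a_i<0\text{ for all }i,\ \beta\in\Omega,\ |a_1\cdots a_n|=\gamma(\beta)\}.$$
By Theorem \ref{thm:sec}, the outcome of the test is not constant near any point of $\mathcal{H}$. So the product of its polynomials vanishes on $\mathcal{H}$. By analyticity, one of them, say $p$, vanishes on all of $\mathcal{H}$. Write
$$p=\sum_\mu a^\mu\,p_\mu(a_1\cdots a_n,\beta),$$
where $a^\mu$ runs over the monomials not divisible by $a_1\cdots a_n$.

For fixed $\beta$, eliminating $a_n$ on $\mathcal{H}$ turns the $a^\mu$ into non-zero multiples of distinct Laurent monomials in $a_1,\ldots,a_{n-1}$. Hence $p_\mu((-1)^n\gamma(\beta),\beta)=0$ on $\Omega$ for every $\mu$. Some $p_\mu$ is non-zero, and by Theorem \ref{thm:deg} its degree in the first variable is at least $\delta(n,k)$. The last assertion is the case $k=n$. \hfill$\Box$

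\medskip
Without delay, \eqref{eq:sec} shows that degree $n$ suffices for cyclic matrices. With delay, the bound is already $12$ for $n=3$ and $48$ for $n=4$. A minor of order $N$ has degree $N$ in the entries of its matrix, so we also obtain a limit on finite versions of Theorem \ref{thm:AMV}.

\begin{corollary}\label{cor:P}
Let $n\geq 2$, and let $L_1,\ldots,L_r$ be square matrices depending affinely on $(A,B)$. Suppose that a cyclic pair is diagonally Riccati stable exactly when every $L_j(A,B)$ is a P-matrix. Then some $L_j$ has order at least $n(n-1)2^{n-2}$.
\end{corollary}

\section{Two Examples with Integer Entries}\label{sec:ex}
Corollary \ref{cor:rad} concerns formulae in variable gains. We now exhibit individual thresholds that cannot be obtained from $\mathbb{Q}$ by radicals. The first belongs to a loop with a single delayed link.

\begin{proposition}\label{prop:six}
Let $n=6$, $c=(3,1,1,1,1,-1)$ and $b=(4,0,0,0,0,0)$. Then $\Gamma\approx 3.501$ has degree $5$ over $\mathbb{Q}$ and is not expressible by radicals.
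\end{proposition}
\textbf{Proof:} Here \eqref{eq:poly} gives $\sin6\phi=\frac43\sin\phi$ and $\theta_1=\pi-5\phi$. With $y=2\cos\phi$,
$$y(y^2-1)(y^2-3)=\tfrac43,\qquad \Gamma=\tfrac{3}{64}\,y^6(y^4-3y^2+1).$$
The quintic $3y^5-12y^3+9y-4$ is irreducible, by Eisenstein's criterion at $3$ applied to its reversal.

The function $y(y^2-1)(y^2-3)$ has five real zeros, and its only critical points lie one in each gap between them. It is at most $2/\sqrt3<4/3$ on $(0,1)$, and equals $\sqrt2>4/3$ at $-\sqrt2$. So the quintic has exactly three real roots, and its Galois group is the symmetric group on five letters.

One root lies in $(-\sqrt2,-1)$, where $y^4-3y^2+1<0$. Thus $\Gamma$ has a negative conjugate. It is therefore irrational, and generates $\mathbb{Q}(y)$. \hfill$\Box$

\medskip
Radicals suffice for cyclic pairs of order at most three, as they do for the two $3\times3$ classes of \cite{AMV}. Without structural assumptions they fail in the first dimension above the scalar case. Consider
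\begin{equation}\label{eq:two}
A=\begin{pmatrix}a&1\\-2&-2\end{pmatrix},\qquad B=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\end{equation}

\begin{theorem}\label{thm:two}
The pair \eqref{eq:two} is diagonally Riccati stable if and only if $a<-\alpha$, where $\alpha\approx1.247$ has degree $6$ over $\mathbb{Q}$ and is not expressible by radicals.
\end{theorem}
\textbf{Proof:} Write $S$ as the Gram matrix of unit vectors $u_1,u_2,v_1,v_2$, and let $T=A\circ S_{11}+B\circ S_{12}$. By the sign-reversal characterisation of P-matrices, $-T$ fails to be one exactly when some $x\neq0$ has $x_j(T^Tx)_j\geq0$ for $j=1,2$.

Put $\xi_j=x_ju_j$ and choose $v_j$ to maximise the $j$-th expression. By Theorem \ref{thm:AMV}, diagonal Riccati stability fails if and only if there are vectors $\xi_1,\xi_2$, not both zero, with
$$a|\xi_1|^2-2\,\xi_1\cdot\xi_2+|\xi_1|\,|\xi_1+\xi_2|\geq0,\qquad
\xi_1\cdot\xi_2-2|\xi_2|^2+|\xi_2|\,|\xi_1-\xi_2|\geq0.$$
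For $\xi_2=0$ this says that $-a\leq1$. Otherwise take $|\xi_2|=1$, and put $s=\xi_1\cdot\xi_2$, $r=|\xi_1|^2$ and $q(s)=s^2-2s+3$. The pairs $(s,r)$ allowed by the second inequality form the region $r\geq\max\{s^2,q(s)\}$. The first inequality becomes
$$-a\leq\Phi(s,r):=-\frac{2s}{r}+\sqrt{1+\frac{2s+1}{r}}.$$

On this region $\Phi\leq1+(\frac12-s)/r$, while $\Phi(0,3)>1$. So $\Phi$ attains a maximum $\alpha>1$, at a point with $s<\frac12$, and the pair is diagonally Riccati stable exactly when $a<-\alpha$.

Wherever $\Phi_s=0$ we have $\Phi_r=-1/r^2$, so the maximum lies on the boundary arc $r=q(s)$. Differentiating along this arc gives
$$2(3-s^2)\sqrt{(s^2+4)/q(s)}=4-s-s^2 .$$
Hence, at the maximum,
\begin{equation}\label{eq:sextic}
3s^6-12s^3-71s^2+56s+96=0,\qquad \alpha=-\frac{2s}{q(s)}+\frac{4-s-s^2}{2(3-s^2)}.
\end{equation}
Numerically, the relevant root is $s\approx-0.889$.

The sextic has no root modulo $7$. Modulo $5$, its factorisation into irreducibles is
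$$3(s-2)(s^5+2s^4+4s^3+4s^2+s+4).$$
So it is irreducible over $\mathbb{Q}$, and its Galois group contains a $5$-cycle and is doubly transitive. Its signs at $-3,-1,0,\sqrt3,2$ alternate, and the squares of its roots sum to zero. It therefore has exactly two non-real roots. Complex conjugation is a transposition, so the group is the symmetric group on six letters.

By \eqref{eq:sextic}, $\alpha$ is a non-constant rational function of $s$ of degree four, so $\alpha\notin\mathbb{Q}$. There is no field strictly between $\mathbb{Q}$ and $\mathbb{Q}(s)$, and thus $\mathbb{Q}(\alpha)=\mathbb{Q}(s)$. \hfill$\Box$

\section{Conclusions}
The secant criterion has an exact counterpart for diagonal Riccati stability of real cyclic pairs. Under negative feedback with no dominant link, an inscribed polygon yields both the threshold and a Lyapunov-Krasovskii functional. We have found the degree and Galois group of this threshold for every loop length and every positive number of delayed links, and with them all the cases that can be solved by radicals.

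These lower bounds concern explicit formulae; the system \eqref{eq:poly} is easy to solve numerically. For unstructured pairs we do not claim that the bound of Theorem \ref{thm:test} is sharp, and it would be interesting to know whether the true degree grows faster than exponentially.

\end{document}
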